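\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\MLD}{MLD}
\DeclareMathOperator{\err}{err}

\title{Multiclass Differentially Private PAC Learning\\ without a Binary Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bun, Gaboardi and Sivakumar proved that a class with $k+1$ labels and multiclass Littlestone dimension $d$ can be privately PAC learned from $\tilde O(d^6\log^8(k+1))$ samples. Their proof combines a reduction to binary learning, a comparison of dimensions, a private learner for binary Littlestone classes, and private boosting. We give a short proof that uses none of these and yields the stronger bound $\tilde O(d^2\log(k+1))$. The learner runs the exponential mechanism once, on the near-maximizers of an explicit score. The only result quoted without proof is the Vapnik--Chervonenkis inequality. Separately, we prove their comparison of dimensions, with the same constant, by a short random walk argument.
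\end{abstract}

\tableofcontents

\section{Introduction}

A classifier trained on personal records should reveal little about any one of them. Differentially private PAC learning~\cite{DMNS06,KLNRS} makes this requirement precise. In its multiclass version, the learner receives examples labeled by an unknown member of a class $H$ of functions $\X\to[k]=\{0,1,\dots,k\}$, and must privately produce an accurate predictor.

Bun, Gaboardi and Sivakumar~\cite{BGS} showed that $\tilde O(d^6\log^8(k+1))$ samples suffice, where $d$ is the multiclass Littlestone dimension of $H$. They learn each bit of the label with a private binary learner, whose construction is itself a substantial theorem. This leaves the question: \emph{Is there a short route from the definition of the dimension to a private multiclass learner?} We give one.

\begin{theorem}[Informal]\label{thm:informal}
Every $[k]$-valued class of multiclass Littlestone dimension $d$ can be privately learned from $\tilde O(d^2\log(k+1))$ samples.
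\end{theorem}

\subsection{Online versus Private Learnability}

A binary class is privately learnable exactly when its Littlestone dimension, the optimal mistake bound in online learning~\cite{Lit}, is finite~\cite{ALMM,BLM}. The first sample bound was doubly exponential in $d$. Ghazi et al.~\cite{GGKM} reduced it to $\tilde O(d^6)$, Lyu~\cite{Lyu} to $\tilde O(d^5)$, and Moran and Yan~\cite{MY} to $O(d\log d)$. Dharangutte and Sanyal~\cite{DS} recover the last bound through a characterization of binary private sample complexity.

Jung et al.~\cite{JKT} extended the doubly exponential learner to finitely many labels. Some dependence on $k$ is necessary even when $d=2$~\cite{MSY}. The polynomial bound of Bun et al.~\cite{BGS} has four ingredients:
\begin{enumerate}
\item a reduction from $H$ to the binary classes $H|_i$ formed by the $i$th bits of its members;
\item the bound $6d\ln(k+1)$ on the Littlestone dimension of $H|_i$, proved with $\Psi$-Littlestone dimensions and the $0$-covers of Rakhlin et al.~\cite{RST};
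\item the binary learner of Ghazi et al.;
\item private boosting, to make the sample size nearly linear in the inverse of the error.
\end{enumerate}
The shortest earlier route we know replaces the last two ingredients by the learner of Moran and Yan. That learner rests on a hierarchy of ranks, witness sets, a rank-by-rank selection of candidates, majority votes over good families, and maps with few preimages between the candidate sets of neighboring samples.

Our proof needs none of the four ingredients, and for $k=1$ it is also a short proof that binary Littlestone classes have polynomial private sample complexity. It does not reach the nearly linear dependence on $d$ of~\cite{MY}: the route just described gives $\tilde O(d\log^3(k+1))$, which is incomparable with Theorem~\ref{thm:informal}. Since the second ingredient is the main technical result of~\cite{BGS}, and is what transfers binary bounds to many labels, we give a short proof of it as well.

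\subsection{Techniques}

The exponential mechanism~\cite{MT} cannot simply be run over an infinite class. Under approximate privacy, however, it is enough to have a score of low sensitivity with few \emph{near-maximizers}. This principle underlies the choosing mechanism~\cite{BNS} and the large margin mechanism~\cite{CHS}. The whole task is therefore to find such a score.

To score a hypothesis $h$, reveal its labels on the sample points and on any further points. Pay $1$ for each revealed point, and a large price $\lambda$ for each unit of dimension among the hypotheses that are still consistent. The score is the cheapest total payment, minus the number of mistakes of $h$. Its sensitivity is low because a new sample point can always be revealed at cost $1$. It has few near-maximizers because, after a cheapest set for $h$ has been revealed, every surviving hypothesis but at most one can save $\lambda$ by revealing one more point.

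The score and this observation about its near-maximizers are the new part of the proof. Asking how dimension drops as labels are revealed is the idea behind irreducibility~\cite{GGKM,Lyu}, and Moran and Yan~\cite{MY} add a bonus for a sample-independent rank of this kind to the empirical score. Like them, we enlarge $H$ to its locally realizable functions; see also~\cite{CF,GGKM}. Our counting lemma is the specifying-set argument of Heged\H{u}s~\cite{Heg}, with Littlestone's predictor in place of the majority vote.

For the comparison of dimensions, we let an online learner walk down a shattered tree, guessing the labels at random. Runs of an online learner on guessed labels are a standard source of experts~\cite{BPS,DSBS}, and discounting a run at each mistake is an idea of Auer and Long~\cite{AL}. Reading the discounts as probabilities removes the covers, the binomial sums and the implicit inequality solved in~\cite{BGS}. Hanneke et al.~\cite{HMRST} prove a related $O(d\log(k+1))$ bound for the sequential graph dimension.

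\section{Background}

Throughout, $k\ge1$ and $\log$ has base $2$. A sample is a sequence $S\in(\X\times[k])^n$. We write $X_S$ for the set of points in $S$, and $\err_S(h)$ for the \emph{number} of entries $(x,y)$ of $S$ with $h(x)\ne y$. For a class $G$ of functions $\X\to[k]$, any function $f:\X\to[k]$ and any $A\subseteq\X$, let
\[
G_{x,y}=\{g\in G: g(x)=y\},\qquad G[f,A]=\{g\in G: g\text{ agrees with }f\text{ on }A\}.
\]

\subsection{Differentially Private PAC Learning}

\begin{definition}[\cite{DMNS06,KLNRS}]
A learner $M$ is a randomized map from samples of size $n$ to functions $\X\to[k]$. It is \emph{$(\epsilon,\delta)$-differentially private} if $\Pr[M(S)\in E]\le e^\epsilon\Pr[M(S')\in E]+\delta$ for all events $E$ and all samples $S,S'$ that differ in one entry. It is \emph{$(\alpha,\beta)$-accurate} for $H$ if, for every $f\in H$ and distribution $P$ on $\X$, given $n$ independent draws from $P$ labeled by $f$, its output $h$ satisfies $\Pr_{x\sim P}[h(x)\ne f(x)]\le\alpha$ with probability at least $1-\beta$.
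\end{definition}

As with the learner of~\cite{BGS}, the output need not belong to $H$. We use the following form of the Vapnik--Chervonenkis inequality.\footnote{It carries the usual measurability conditions. They are automatic when $\X$ is countable, as is assumed for the learner of~\cite{GGKM} on which~\cite{BGS} relies. Our other arguments apply to any domain.}

\begin{theorem}[{\cite[Appendix A3]{BEHW}; see also \cite{AS}}]\label{thm:vc}
Let $\mathcal R$ be a family of subsets of $\X$ that has at most $N$ distinct intersections with each set of at most $2n$ points. Draw $n$ points independently from a distribution $P$. The probability that some $R\in\mathcal R$ with $P(R)>\alpha$ contains at most $\alpha n/2$ of the draws is at most $8Ne^{-\alpha n/16}$.
\end{theorem}

\subsection{Multiclass Littlestone Dimension}

\begin{definition}[\cite{Lit,DSBS}]
Take a complete binary tree in which each internal node carries a point of $\X$, and the two edges below it carry distinct labels. A class $G$ \emph{shatters} the tree if, for each root-to-leaf path, some $g\in G$ maps every point on the path to the label of the edge taken there. The dimension $\MLD(G)$ is the largest depth of a shattered tree, with $\MLD(\emptyset)=-1$. For binary classes it is the Littlestone dimension.
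\end{definition}

The dimension cannot grow when we pass to a subclass or restrict the domain, and a class of dimension $0$ has exactly one member. The next lemma defines the predictor of Littlestone's Standard Optimal Algorithm.

\begin{lemma}[\cite{Lit,DSBS}]\label{lem:soa}
For every nonempty class $G$ of finite dimension there is a function $s_G:\X\to[k]$ such that $\MLD(G_{x,y})<\MLD(G)$ whenever $y\ne s_G(x)$.
\end{lemma}
\begin{proof}
If two labels $y$ had $\MLD(G_{x,y})=\MLD(G)$, joining their shattered trees under a root $x$ would give a shattered tree of depth $\MLD(G)+1$. Let $s_G(x)$ be the one such label if it exists, and $0$ otherwise.
\end{proof}

\section{Main Results}

\subsection{A Direct Private Multiclass Learner}

\begin{theorem}\label{thm:main}
Let $H$ be a $[k]$-valued class with $\MLD(H)=d<\infty$, and let $\epsilon,\delta,\alpha,\beta\in(0,1]$. Then $H$ has an $(\epsilon,\delta)$-differentially private, $(\alpha,\beta)$-accurate learner with sample size
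\[
n=O\left(\frac{d^2\log\frac{d(k+1)}{\epsilon\alpha}+d\log\frac1{\beta\delta}}{\epsilon\alpha}\right).
\]
\end{theorem}

The bound in~\cite[Theorem 3.7]{BGS}, stated for $\epsilon\le1/4$, is $O\big(d^6\log^8(k+1)L^4/(\epsilon\alpha)\big)$, where $L=\log\frac{d\log^3(k+1)}{\epsilon\delta\alpha\beta}$. Our numerator is at most $d^2(\log(k+1)+L)$. Hence Theorem~\ref{thm:main} implies that bound over its whole range of parameters. The proof is in Section~\ref{sec:main}.

\subsection{Comparing Multiclass and Binary Littlestone Dimension}

\begin{theorem}\label{thm:dim}
Let $H$ be a $[k]$-valued class with $\MLD(H)=d<\infty$, and let $\phi:[k]\to\{0,1\}$. Then $\phi\circ H=\{\phi\circ h:h\in H\}$ has Littlestone dimension at most $6d\ln(k+1)$.
\end{theorem}

When $\phi$ extracts the $i$th bit, this is~\cite[Theorems 1.3 and 3.4]{BGS}. The proof is in Section~\ref{sec:dim}, and is independent of Section~\ref{sec:main}.

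The generic transfer of binary sample bounds then follows by the reduction of~\cite{BGS}, which is already elementary. Split the sample into $\ell=\lceil\log(k+1)\rceil$ blocks, and learn $H|_i$ privately from block $i$ with accuracy $(\alpha/\ell,\beta/\ell)$. Each example affects one run, so privacy is preserved, and union bounds show that the assembled predictor is $(\alpha,\beta)$-accurate.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{A Counting Lemma}

Following~\cite{Heg}, say that a set $A$ \emph{specifies} a function $f$ in $G$ if $|G[f,A]|\le1$. Here $f$ need not belong to $G$.

\begin{lemma}\label{lem:count}
Let $d\ge0$ and $\MLD(G)\le d$. If every $f:\X\to[k]$ is specified in $G$ by a set of at most $t$ points, then $|G|\le(kt+1)^d$.
\end{lemma}
\begin{proof}
We induct on $d$. The claim is clear if $d=0$ or $G=\emptyset$. Otherwise, let $A$ specify $s_G$, with $|A|\le t$. All members of $G$ but at most one lie in the classes $G_{x,y}$ with $x\in A$ and $y\ne s_G(x)$. There are at most $kt$ such classes. Each has dimension at most $d-1$ and inherits the specifying sets of $G$. Thus $|G|\le1+kt(kt+1)^{d-1}\le(kt+1)^d$.
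\end{proof}

\subsection{The Learner}

A class with one member needs no samples, so assume $d\ge1$. Let
\[
C=\{f:\X\to[k]\;:\;H[f,A]\ne\emptyset\text{ whenever }|A|\le d+1\}.
\]
Then $H\subseteq C$, and the two classes have the same restrictions to every set of at most $d+1$ points. In particular, they shatter the same trees of depth $d+1$, so $\MLD(C)=d$.

Let $\lambda\ge2$ be an integer, and put $n=\lceil4\lambda d/\alpha\rceil$ and $N=(2kn+1)^d$. We will choose $\lambda$ so that
\begin{equation}\label{eq:lambda}
8Ne^{-\epsilon\lambda/4}\le\beta\delta.
\end{equation}
For any sample $S$ of size $n$, realizable or not, define the score of $h\in C$ by
\begin{equation}\label{eq:score}
q_S(h)=\min_{\text{finite }A\supseteq X_S}\Big(|A|+\lambda\MLD\big(C[h,A]\big)\Big)-\err_S(h).
\end{equation}
The dimension here lies between $0$ and $d$, since $h\in C[h,A]$. As $A=X_S$ is allowed,
\begin{equation}\label{eq:range}
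|X_S|\le q_S(h)+\err_S(h)\le|X_S|+\lambda d.
\end{equation}
The scores are integers bounded above, so they have a maximum $m_S$. The set of near-maximizers is
\[
G_S=\{h\in C:q_S(h)>m_S+1-\lambda\}.
\]
\begin{center}
\fbox{On input $S$, output $h\in G_S$ with probability proportional to $e^{\epsilon q_S(h)/4}$.}
\end{center}
The set $G_S$ contains every maximizer. The next lemma shows that it is finite, so the learner is well defined.

\subsection{Upper Bound on the Number of Near-Maximizers}

\begin{lemma}\label{lem:few}
For every sample $S$ of size $n$, we have $|G_S|\le N$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:count}, it suffices to specify each $f:\X\to[k]$ in $G_S$ by at most $2n$ points.

If $f\notin C$, some set $A$ of at most $d+1\le2n$ points has $H[f,A]=\emptyset$, and then $C[f,A]=\emptyset$ too.

If $f\in C$, let $A$ attain the minimum in $q_S(f)$, and put $V=C[f,A]$. By~\eqref{eq:range}, $|A|\le n+\lambda d\le2n$. Take any $g\in V$ other than $s_V$, and a point $x$ with $g(x)\ne s_V(x)$. By Lemma~\ref{lem:soa}, the class $C[g,A\cup\{x\}]=V_{x,g(x)}$ has smaller dimension than $V$. Also $\err_S(g)=\err_S(f)$, because $g$ and $f$ agree on $A\supseteq X_S$. Using the set $A\cup\{x\}$ in~\eqref{eq:score} gives
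\[
q_S(g)\le q_S(f)+1-\lambda\le m_S+1-\lambda,
\]
so $g\notin G_S$. Hence $G_S[f,A]\subseteq\{s_V\}$, and $A$ specifies $f$.
\end{proof}

\subsection{Putting the Pieces Together}

\paragraph{Privacy.}
Let $S'$ arise from $S$ by replacing one entry with $(x',y')$. If $A\supseteq X_S$, then $A\cup\{x'\}\supseteq X_{S'}$, and adding $x'$ cannot raise the dimension in~\eqref{eq:score}. So the minimum grows by at most $1$, while the number of mistakes changes by at most $1$. By symmetry, $|q_S(h)-q_{S'}(h)|\le2$ for all $h\in C$, and therefore $|m_S-m_{S'}|\le2$.

Let $p,p'$ be the two output distributions, and let $I=G_S\cap G_{S'}$. Every $h\in G_S\setminus I$ satisfies
\[
q_S(h)\le q_{S'}(h)+2\le m_{S'}+3-\lambda\le m_S+5-\lambda.
\]
Comparing its weight with that of a maximizer gives $p(h)\le e^{\epsilon(5-\lambda)/4}\le4e^{-\epsilon\lambda/4}$. By Lemma~\ref{lem:few} and~\eqref{eq:lambda}, $p(I)\ge1-\delta/2$, and likewise $p'(I)\ge1-\delta/2$. On $I$, each weight changes by a factor of at most $e^{\epsilon/2}$, and so does the sum of the weights. Thus $p(E\mid I)\le e^\epsilon p'(E\mid I)$ for every event $E$, and
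\[
p(E)\le p(E\mid I)+\delta/2\le p'(I)\,p(E\mid I)+\delta\le e^\epsilon p'(E)+\delta.
\]

\paragraph{Accuracy.}
Let $S$ be labeled by $f\in H$. The lower bound in~\eqref{eq:range} gives $m_S\ge q_S(f)\ge|X_S|$. By the upper bound, every $h\in G_S$ has
\[
\err_S(h)\le|X_S|+\lambda d-q_S(h)<\lambda d+\lambda\le\alpha n/2.
\]
The restriction of $C$ to any set of at most $2n$ points has at most $N$ members, by Lemma~\ref{lem:count} with that whole set as the specifying set. So Theorem~\ref{thm:vc} applies to the error regions $\{x:h(x)\ne f(x)\}$, $h\in C$. The probability that any $h\in G_S$ has error above $\alpha$ is at most $8Ne^{-\alpha n/16}\le8Ne^{-\lambda/4}\le\beta$, by~\eqref{eq:lambda}.

\paragraph{Sample size.}
We have $2kn+1\le15kd\lambda/\alpha$. Applying $\ln u\le u$ to $u=\epsilon\lambda/(8d)$ gives
\[
\ln N\le\frac{\epsilon\lambda}8+d\ln\frac{120kd^2}{\epsilon\alpha}.
\]
Hence~\eqref{eq:lambda} holds for
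\[
\lambda=\left\lceil\frac8\epsilon\left(d\ln\frac{120kd^2}{\epsilon\alpha}+\ln\frac8{\beta\delta}\right)\right\rceil,
\]
and $n=\lceil4\lambda d/\alpha\rceil$ is as claimed. \qed

\section{Proof of Theorem~\ref{thm:dim}}\label{sec:dim}

Suppose that $\phi\circ H$ shatters a tree of depth $b$. Walk down from the root while maintaining a class $V$, initially $H$. At a node carrying $x$, draw a label $y$ that equals $s_V(x)$ with probability $\frac23$, and each of the other $k$ labels with probability $\frac23\cdot\frac1{2k}$. (Take $s_\emptyset=0$.) Replace $V$ by $V_{x,y}$ and follow the edge labeled $\phi(y)$.

Fix a leaf, and choose $h\in H$ such that $\phi\circ h$ realizes the path to it. The walk reaches this leaf if it draws $y=h(x)$ at every step. In that run $V$ always contains $h$, so by Lemma~\ref{lem:soa} at most $d$ of the draws differ from $s_V(x)$. Each of the $2^b$ leaves is therefore reached with probability at least $(2/3)^b(2k)^{-d}$, and so
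\[
(4/3)^b\le(2k)^d.
\]
Since $\ln(4/3)\ge1/4$ and $(2k)^2\le(k+1)^3$, we conclude that $b\le4d\ln(2k)\le6d\ln(k+1)$. \qed

\begin{thebibliography}{GGKM21}

\bibitem[AL99]{AL} P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. \emph{Machine Learning}, 36(3):147--181, 1999.

\bibitem[ALMM19]{ALMM} N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem[AS93]{AS} M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. \emph{Discrete Applied Mathematics}, 47:207--217, 1993.

\bibitem[BEHW89]{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4):929--965, 1989.

\bibitem[BGS21]{BGS} M. Bun, M. Gaboardi, and S. Sivakumar. Multiclass versus binary differentially private PAC learning. In \emph{NeurIPS}, 2021. Theorem numbers refer to arXiv:2107.10870.

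\bibitem[BLM20]{BLM} M. Bun, R. Livni, and S. Moran. An equivalence between private classification and online prediction. In \emph{FOCS}, 2020.

\bibitem[BNS13]{BNS} A. Beimel, K. Nissim, and U. Stemmer. Private learning and sanitization: Pure vs.\ approximate differential privacy. In \emph{APPROX-RANDOM}, 2013.

\bibitem[BPS09]{BPS} S. Ben-David, D. P\'al, and S. Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[CF20]{CF} H. Chase and J. Freitag. Bounds in query learning. In \emph{COLT}, 2020. arXiv:1904.10122.

\bibitem[CHS14]{CHS} K. Chaudhuri, D. Hsu, and S. Song. The large margin mechanism for differentially private maximization. In \emph{NIPS}, 2014.

\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[DS26]{DS} P. Dharangutte and A. Sanyal. The sample complexity of private PAC learning. arXiv:2612.50950.

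\bibitem[DSBS15]{DSBS} A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. \emph{Journal of Machine Learning Research}, 16:2377--2404, 2015.

\bibitem[GGKM21]{GGKM} B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In \emph{STOC}, 2021. arXiv:2012.03893.

\bibitem[Heg95]{Heg} T. Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. In \emph{COLT}, 1995.

\bibitem[HMR+23]{HMRST} S. Hanneke, S. Moran, V. Raman, U. Subedi, and A. Tewari. Multiclass online learning and uniform convergence. In \emph{COLT}, 2023. arXiv:2303.17716.

\bibitem[JKT20]{JKT} Y. H. Jung, B. Kim, and A. Tewari. On the equivalence between online and private learnability beyond binary classification. In \emph{NeurIPS}, 2020.

\bibitem[KLN+11]{KLNRS} S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 40(3):793--826, 2011.

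\bibitem[Lit88]{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2(4):285--318, 1988.

\bibitem[Lyu26]{Lyu} X. Lyu. Private learning of Littlestone classes, revisited. In \emph{STOC}, 2026. arXiv:2510.00076.

\bibitem[MSY26]{MSY} S. Moran, A. Shlimovich, and C. Yan. Separating online and private learnability using random graphs. arXiv:2612.36889.

\bibitem[MT07]{MT} F. McSherry and K. Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[MY26]{MY} S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.

\bibitem[RST15]{RST} A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields}, 161:111--153, 2015.

\end{thebibliography}
\end{document}
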